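\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pcp}{\Pi_{\mathrm{cp}}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Log-Likelihood Loss and Perfect Perception\\ Beyond Complete Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yadav, Song, Shkel and \"Ozg\"ur obtain perfect perception by adding noise to a source and compressing the result under log-likelihood loss. With rate measured by the mutual information between source and reconstruction, they show that this scheme is optimal on a finite alphabet if the matrices $e^{-\lambda d}$ are completely positive. We extend their theorem in two directions, on arbitrary standard Borel alphabets. First, when the zero-rate distortion is finite, the scheme is optimal at all distortion levels if and only if $d$ is almost everywhere a squared Hilbert distance plus terms that depend on one argument only. Second, for every metric distortion and every source, the scheme comes within a factor $10-6\sqrt2<1.515$ of the optimal distortion with no increase in rate, and no factor below $3/2$ holds for all metrics. The second result rests on an inequality for the conditionally independent copies of an arbitrary pair of random variables.
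\end{abstract}

\section{Introduction}
Let $X\sim P$ be a source on an alphabet $\cX$, and let $d$ be a distortion measure. A reconstruction $Y$ has \emph{perfect perception} if $Y\sim P$. We write $R(D)$ for the least value of $I(X;Y)$ among such reconstructions with $\bbE[d(X,Y)]\le D$.

Yadav, Song, Shkel and \"Ozg\"ur~\cite{ysso} proposed the following way to produce such a $Y$. The source is sent through a channel $P_{Z|X}$, and the output $Z$ is compressed under the log-likelihood loss $-\log P_{Z|X}(z|y)$ at the level $H(Z|X)$. Sampling from the posterior is an optimal compressor at that level, which gives the joint law
\begin{equation}\label{eq:scheme}
P(\mathrm dx)\,P_{Z|X}(\mathrm dz|x)\,P_{X|Z}(\mathrm dy|z).
\end{equation}
We call this the \emph{log-likelihood scheme}. Let $\Rh(D)\ge R(D)$ be the least value of $I(X;Y)$ that it attains at distortion $D$. Theorem~4 of~\cite{ysso} states that $\Rh=R$ if $\cX$ is finite and the matrix $[e^{-\lambda d(x,y)}]$ is completely positive for every $\lambda>0$.

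That theorem leaves out continuous sources, and it does not say whether its hypothesis is needed. It also gives no guarantee when the hypothesis fails, as it does for the $\ell_\infty$ distance in high dimension and for many graph metrics. We determine exactly when $\Rh=R$, assuming that the zero-rate distortion is finite. We then show that, for every metric $d$,
\begin{equation}\label{eq:headline}
\Rh\big((10-6\sqrt2)\,D\big)\le R(D),\qquad 10-6\sqrt2=1.5147\ldots,
\end{equation}
and that this constant is within one percent of the best possible.

\subsection{Related work}
The rate-distortion-perception function is due to Blau and Michaeli~\cite{bm}. A coding theorem for it is proved in~\cite{tw}, and~\cite{ck} is a recent survey. For squared error, posterior sampling is used in~\cite{bm} to show that perfect perception costs at most a factor of two in distortion. The same argument gives the natural baseline for~\eqref{eq:headline}: if $Z$ is an optimal reconstruction, then data processing and the triangle inequality give $\Rh(2D)\le R(D)$ for every metric. We know of no earlier improvement on this factor for general metrics.

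Several of our tools are classical. The relation between negative type, Hilbert embeddings and positive definiteness of $e^{-\lambda d}$ is Schoenberg's~\cite{schoenberg}. Positive definiteness of this kernel also underlies the theory of Sinkhorn divergences~\cite{feydy}. The form of the optimal coupling comes from entropic optimal transport~\cite{nw,nutz}, and we symmetrize it as is done for finite alphabets in~\cite{ysso}. The Gaussian variable that splits this coupling is the Hubbard--Stratonovich transformation~\cite{hubbard}.

Variables that make a given pair conditionally independent were studied by Wyner~\cite{wyner}, with a different cost from ours. We construct one by repeatedly taking conditionally independent copies. This operation is used by Zhang and Yeung~\cite{zy} for non-Shannon inequalities, and by Szegedy~\cite{szegedy} for inequalities of Sidorenko type.

\subsection{Contributions and Organization}
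Section~\ref{sec:notation} defines the scheme on general alphabets. Section~\ref{sec:exact} gives the necessary and sufficient condition for $\Rh=R$ and an optimal channel, and applies them to powers of norms. Section~\ref{sec:copies} states an information inequality that holds for every pair of random variables on standard Borel alphabets. Section~\ref{sec:metric} uses it to obtain~\eqref{eq:headline}, a version for relaxed triangle inequalities, and nearly matching lower bounds. The Appendix contains the proofs.

\section{Notations and Background}\label{sec:notation}
All alphabets are standard Borel spaces, and $\Delta(\cX)$ is the set of probability measures on $\cX$. Logarithms are natural. A distortion measure is a measurable function $d:\cX\times\cX\to[0,\infty)$. We write $W(f)$ for $\int f\dd W$, $P^2$ for $P\otimes P$, and $u\otimes v$ for the function $u(x)v(y)$.

For a joint law $W$, the mutual information between its coordinates is $I(W)$, and $W^\top$ is the law with the coordinates exchanged. The set of laws with both marginals equal to $P$ is $\Pi$. On $\Pi$ we have $I(W)=D_{\mathrm{KL}}(W\|P^2)$, which is convex in $W$.

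\begin{definition}[Rate-distortion function with perfect perception]
For $D\in\bbR$, and with $\inf\varnothing=\infty$, let
\begin{equation}\label{eq:R}
R(D)=\inf\{I(W):W\in\Pi,\ W(d)\le D\}.
\end{equation}
The zero-rate distortion is $D_{\max}=P^2(d)$, and $D_{\min}=\inf\{D:R(D)<\infty\}$.
\end{definition}

Under~\eqref{eq:scheme}, the pair $(X,Y)$ has law $\bbE[\mu\otimes\mu]$, where $\mu=P_{X|Z}(\cdot|Z)$ is a random probability measure with mean $P$. Every random probability measure $\mu$ with mean $P$ arises in this way: put $Z=\mu$ and draw $X$ from $\mu$.

\begin{definition}[Performance of the log-likelihood scheme]
A coupling $W\in\Pi$ is \emph{completely positive} if $W=\bbE[\mu\otimes\mu]$ for a random $\mu\in\Delta(\cX)$. With $\Pcp$ the set of these couplings, let
\begin{equation}\label{eq:Rhat}
\Rh(D)=\inf\{I(W):W\in\Pcp,\ W(d)\le D\}.
\end{equation}
\end{definition}

For finite $\cX$, the set $\Pcp$ consists of the completely positive matrices in $\Pi$, and Carath\'eodory's theorem allows $Z$ to be finite. Thus $\Rh(D)$ is the minimum appearing in~\cite[Theorem~4]{ysso}.

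\begin{remark}
As in that theorem, the rate assigned to the scheme is $I(X;Y)$. The compressor of $Z$ itself operates at $I(Z;Y)\ge I(X;Y)$, and our upper bounds do not concern this larger quantity. On an infinite alphabet a channel may have no density, so we take~\eqref{eq:scheme} as the definition of the scheme.
\end{remark}

\begin{definition}[Negative type]
A symmetric $d$ that vanishes on the diagonal is of \emph{negative type} if $\sum_{i,j}c_ic_jd(x_i,x_j)\le0$ for all finite families of points $x_i$ and real numbers $c_i$ with $\sum_ic_i=0$.
\end{definition}

By Schoenberg's theorem~\cite{schoenberg}, this holds exactly when $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space.

\section{Exact Optimality of the Scheme}\label{sec:exact}
The next theorem concerns one fixed source. It assumes neither symmetry nor continuity of $d$.

\begin{theorem}\label{thm:exact}
Suppose that $D_{\max}<\infty$. The following are equivalent.
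\begin{enumerate}[(i)]
\item $\Rh(D)=R(D)$ for every $D$.
\item $\Rh(D_n)=R(D_n)$ for some sequence $D_n<D_{\max}$ converging to $D_{\max}$.
\item There are $f,g\in L^1(P)$ and $\phi\in L^2(P;\ell^2)$ such that
\begin{equation}\label{eq:hilbert}
d(x,y)=f(x)+g(y)+\|\phi(x)-\phi(y)\|^2\qquad P^2\text{-a.e.}
\end{equation}
\end{enumerate}
If these hold and $D_{\min}<D<D_{\max}$, then~\eqref{eq:R} has a unique minimizer $W^*$. For some $\lambda>0$, the scheme induces $W^*$ through the channel
\begin{equation}\label{eq:channel}
Z=\sqrt{2\lambda}\,\big(\phi(X)+\phi(\widetilde Y)\big)+N,
\end{equation}
where $(X,\widetilde Y)\sim W^*$ and $N$ is an independent sequence of i.i.d.\ standard Gaussians.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Suppose that $\cX$ is finite, $P$ has full support and $d$ is symmetric. Then~\eqref{eq:hilbert} makes $[e^{-\lambda d(x,y)}]$ a symmetric diagonal scaling of a Gaussian kernel matrix, which is completely positive. In this case the hypothesis of~\cite[Theorem~4]{ysso} is therefore necessary, even for a single source at rates tending to zero.

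For powers of norms, optimality at one nontrivial distortion level already decides the matter.

\begin{corollary}\label{cor:norm}
Let $\cX=\bbR^n$ and $d(x,y)=\|x-y\|^p$, for any norm and any $p>0$. Suppose that $\bbE\|X\|^p<\infty$ and that the support of $P$ has nonempty interior. If $d$ is of negative type, then $\Rh=R$. Otherwise $\Rh(D)>R(D)$ for every $D\in(0,D_{\max})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\begin{example}[Gaussian source with power distortion]
Let $X\sim\mathcal N(0,1)$ and $d(x,y)=|x-y|^p$. For $0<p\le2$ this distortion is of negative type~\cite{schoenberg}, so the scheme is optimal at every level. This covers absolute and squared error. For $p>2$, the points $0,1,2$ with coefficients $1,-2,1$ give $\sum c_ic_jd(x_i,x_j)=2(2^p-4)>0$. The scheme is then strictly suboptimal throughout $(0,D_{\max})$.
\end{example}

\section{An Inequality for Conditionally Independent Copies}\label{sec:copies}
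When~\eqref{eq:hilbert} fails, we must replace the optimal coupling by a completely positive one. Every joint law can be written as $W=\bbE[\mu\otimes\nu]$ for a random pair of probability measures. Mixing $\mu$ with $\nu$ gives a completely positive coupling that contains a fixed fraction of $W$. It also contains $\bbE[\mu\otimes\mu]$ and $\bbE[\nu\otimes\nu]$, and these may have far more information than $W$. For instance, the choice $(\mu,\nu)=(\delta_X,\delta_Y)$ makes both informations infinite for a continuous source. The following theorem shows that a good choice always exists.

\begin{theorem}\label{thm:copies}
For every joint law $W$ on $\cX\times\cY$, there is a random pair $(\mu,\nu)\in\Delta(\cX)\times\Delta(\cY)$ such that $\bbE[\mu\otimes\nu]=W$ and
\begin{equation}\label{eq:copies}
2\,I\big(\bbE[\mu\otimes\mu]\big)+I\big(\bbE[\nu\otimes\nu]\big)\le3\,I(W).
\end{equation}
\end{theorem}
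\begin{proof}
See Appendix~\ref{app:copies}.
\end{proof}

In terms of random variables, every pair $(X,Y)$ admits a Markov chain $X-Z-Y$ for which
\[
2I(X;X')+I(Y;Y')\le3I(X;Y),
\]
where $(X',Y')$ is a conditionally independent copy of $(X,Y)$ given $Z$. The bound does not depend on the alphabets. The constant $3$ cannot be lowered: if $X=Y$ is a fair bit, then $Z$ must determine $X$, and equality holds.

\section{Near-Optimality for Metric Distortions}\label{sec:metric}
For $K\ge1$, we say that $d$ satisfies the \emph{$K$-triangle inequality} if it is symmetric and
\begin{equation}\label{eq:triangle}
d(x,x')\le K\big(d(x,y)+d(x',y)\big)\qquad\text{for all }x,x',y.
\end{equation}
A metric satisfies it with $K=1$. For $p\ge1$, the $p$th power of a metric satisfies it with $K=2^{p-1}$. Set
\[
\kappa=6\sqrt2-8=0.4852\ldots,\qquad c_K=\kappa+2(1-\kappa)K.
\]

\begin{theorem}\label{thm:metric}
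Let $K\ge1$. For every source, every $d$ satisfying the $K$-triangle inequality and every $D\ge0$,
\begin{align}
\Rh(c_KD)&\le R(D),\label{eq:samerate}\\
\Rh\big((K+\tfrac12)D\big)&\le\tfrac54R(D).\label{eq:bicriteria}
\end{align}
Conversely, let $c<K+\frac12$ and $M<\infty$. There are a uniform source on a finite alphabet and a $d$ satisfying the $K$-triangle inequality, which is a metric if $K=1$, such that
\begin{equation}\label{eq:lower}
R(1)\le\log2\qquad\text{and}\qquad\Rh(c)>M.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

No moment condition is needed here. The baseline argument of the Introduction gives the factor $2K$. By Theorem~\ref{thm:metric}, the best universal factor at equal rate lies between $K+\frac12$ and $c_K$, and $c_K<1.03\,(K+\frac12)$. For metrics it lies between $3/2$ and $c_1=10-6\sqrt2$. If the rate may grow by a quarter, or by any larger fixed proportion, then the best universal factor is exactly $K+\frac12$.

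\begin{remark}
We have not determined the exact factor at equal rate. Our proof would give $K+\frac12$ if Theorem~\ref{thm:copies} held in the symmetric form $I(X;X')+I(Y;Y')\le2I(X;Y)$. We have neither a proof of that inequality nor a counterexample.
\end{remark}

\appendix

\subsection{Two preliminary lemmas}
By the Borel isomorphism theorem, we may regard each alphabet as a Borel subset of $\cC=\{0,1\}^{\mathbb N}$. A \emph{cylinder of depth $n$} is a subset of $\cC$ obtained by fixing the first $n$ bits. A probability measure on $\cC\times\cC$ is determined by its values on products of cylinders.

\begin{lemma}\label{lem:compact}
(a) Let $(\mu_n,\nu_n)$ be random elements of $\Delta(\cC)^2$. There is a random pair $(\mu,\nu)$ such that, along a subsequence and on every product of cylinders,
\[
\bbE[\mu_n\otimes\mu_n]\to\bbE[\mu\otimes\mu],\quad
\bbE[\mu_n\otimes\nu_n]\to\bbE[\mu\otimes\nu],\quad
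\bbE[\nu_n\otimes\nu_n]\to\bbE[\nu\otimes\nu].
\]
(b) The functions $R$ and $\Rh$ are right-continuous, and the infima defining them are attained when finite.
\end{lemma}
\begin{proof}
(a) The space $\Delta(\cC)^2$ is compact and metrizable in the weak topology, so a subsequence converges in law. Each cylinder $C$ is both open and closed. Hence $\mu\mapsto\mu(C)$ is bounded and continuous, and the three limits follow.

(b) Let $r=\lim_{D'\downarrow D}\Rh(D')$, so that $r\le\Rh(D)$. We may assume $r<\infty$. Choose $W_n\in\Pcp$ with $W_n(d)\le D+1/n$ and $I(W_n)\le r+1/n$. The bound on $I$ makes the densities $\mathrm dW_n/\mathrm dP^2$ uniformly integrable. A subsequence therefore converges weakly in $L^1(P^2)$ to the density of some $W\in\Pi$.

As functionals of the density, $I(W)$ and $W(d)$ are convex and, by Fatou's lemma, lower semicontinuous in $L^1$. They are thus weakly lower semicontinuous, so $I(W)\le r$ and $W(d)\le D$. By (a), $W=\bbE[\mu\otimes\mu]$ for a random $\mu\in\Delta(\cC)$. Since $\bbE[\mu(\cX)]=1$, we have $\mu\in\Delta(\cX)$ almost surely. Hence $W\in\Pcp$, and $\Rh(D)=I(W)=r$. The proof for $R$ is the same, without the use of (a).
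\end{proof}

We use the following known result on entropic optimal transport; see~\cite[Sections~1 and~2]{nw} and~\cite[Section~4]{nutz}. \emph{If $c\ge0$ is measurable and $P^2(c)<\infty$, then $I(W)+W(c)$ has a unique minimizer on $\Pi$. Its density with respect to $P^2$ is $e^{a(x)+b(y)-c(x,y)}$ for some real-valued $a,b\in L^1(P)$.}

\begin{lemma}\label{lem:gibbs}
Let $D_{\min}<D<D_{\max}<\infty$, and let $-\lambda$ be a subgradient of $R$ at $D$. Then $\lambda>0$, the minimizer $W^*$ of~\eqref{eq:R} is unique, and there are $a,b\in L^1(P)$ with
\begin{equation}\label{eq:gibbs}
\frac{\mathrm dW^*}{\mathrm dP^2}(x,y)=e^{a(x)+b(y)-\lambda d(x,y)}.
\end{equation}
\end{lemma}
\begin{proof}
The function $R$ is convex, nonincreasing and finite near $D$. So a subgradient exists and $\lambda\ge0$. Let $W^*$ be any minimizer; there is one by Lemma~\ref{lem:compact}. For every $W\in\Pi$ with $W(d)<\infty$,
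\[
I(W)+\lambda W(d)\ge R(W(d))+\lambda W(d)\ge R(D)+\lambda D\ge I(W^*)+\lambda W^*(d).
\]
If $\lambda=0$, the choice $W=P^2$ gives $I(W^*)=0$. Then $W^*=P^2$, which contradicts $D<D_{\max}$. So $\lambda>0$, and the quoted result with $c=\lambda d$ gives uniqueness and~\eqref{eq:gibbs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
It is clear that (i) implies (ii).

\medskip
\noindent\emph{Proof that (iii) implies (i).}
For $D\ge D_{\max}$ both functions vanish, since $P^2\in\Pcp$. For $D<D_{\min}$ both are infinite. By right-continuity, it remains to treat $D_{\min}<D<D_{\max}$.

Take $W^*$ and $\lambda$ from Lemma~\ref{lem:gibbs}. Both $W^*$ and $(W^*)^\top$ are absolutely continuous with respect to $P^2$, so by~\eqref{eq:hilbert} they have the same distortion. They also have the same information, and uniqueness gives $W^*=(W^*)^\top$. Put $\psi=\sqrt{2\lambda}\,\phi$. Substituting~\eqref{eq:hilbert} into~\eqref{eq:gibbs}, and taking the geometric mean of the density and its transpose, we obtain
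\begin{equation}\label{eq:symform}
\frac{\mathrm dW^*}{\mathrm dP^2}(x,y)=w(x)\,w(y)\,e^{\langle\psi(x),\psi(y)\rangle}
\end{equation}
for a positive measurable function $w$.

Let $\gamma$ be the law of $N$ on $\bbR^{\mathbb N}$. For $h\in\ell^2$, the series $\sum_ih_iz_i$ converges for $\gamma$-almost every $z$. Assign it the value zero where it diverges, and define the jointly measurable function
\[
L(h,z)=\exp\Big(\sum_ih_iz_i-\tfrac12\|h\|^2\Big).
\]
By the Cameron--Martin formula, $L(h,\cdot)$ is the density of $h+N$ with respect to $\gamma$. Moreover, for all $h,h'\in\ell^2$,
\[
e^{\langle h,h'\rangle}L(h+h',z)=L(h,z)\,L(h',z)\qquad\text{for $\gamma$-a.e.\ }z.
\]
Define $Z$ by~\eqref{eq:channel}. By~\eqref{eq:symform}, the density of $(X,\widetilde Y,Z)$ with respect to $P^2\otimes\gamma$ is
\[
\big[w(x)L(\psi(x),z)\big]\,\big[w(y)L(\psi(y),z)\big].
\]
Thus $X$ and $\widetilde Y$ are independent and identically distributed given $Z$. This says that $(X,Z,\widetilde Y)$ has the law~\eqref{eq:scheme}. Hence $W^*\in\Pcp$, which proves (i) and the last assertion of the theorem.

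\medskip
\noindent\emph{Proof that (ii) implies (iii).}
Let $d_1(x)=\int d(x,y)P(\mathrm dy)$ and $d_2(y)=\int d(x,y)P(\mathrm dx)$, and put
\[
k(x,y)=d_1(x)+d_2(y)-D_{\max}-d(x,y).
\]
Then $k\in L^1(P^2)$, and for bounded measurable $u,v$,
\begin{equation}\label{eq:center}
\int k\,(u\otimes v)\dd P^2=-\int d\,\big((u-P(u))\otimes(v-P(v))\big)\dd P^2.
\end{equation}
If $k=0$ almost everywhere, then (iii) holds with $\phi=0$. Assume from now on that this is not the case.

\smallskip
\emph{Step 1: the slope tends to zero at $D_{\max}$.}
By~\eqref{eq:center}, there are bounded $u,v$ of mean zero with $\int d\,(u\otimes v)\dd P^2=-1$. For small $\delta>0$, the function $1+\delta\,u\otimes v$ is the density of a coupling in $\Pi$. Its distortion is $D_{\max}-\delta$. Its information is at most its $\chi^2$-divergence from $P^2$, which is $O(\delta^2)$. Hence $D_{\min}<D_{\max}$ and $R(D_{\max}-\delta)=O(\delta^2)$. If $-\lambda$ is a subgradient at $D_{\max}-\delta$, then
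\[
\lambda\delta\le R(D_{\max}-2\delta)-R(D_{\max}-\delta)=O(\delta^2),
\]
so $\lambda=O(\delta)$.

\smallskip
\emph{Step 2: consequences of equality at one level.}
Suppose that $\Rh(D)=R(D)$ for some $D\in(D_{\min},D_{\max})$. By Lemmas~\ref{lem:compact} and~\ref{lem:gibbs}, the coupling~\eqref{eq:gibbs} is of the form $W^*=\bbE[\mu\otimes\mu]$. In particular it is symmetric. Its density therefore equals
\[
w(x)\,w(y)\,e^{-\lambda d_s(x,y)},\qquad\text{where } w=e^{(a+b)/2},\quad d_s(x,y)=\tfrac12\big(d(x,y)+d(y,x)\big).
\]
Comparison with~\eqref{eq:gibbs} gives $2\lambda(d-d_s)(x,y)=(a-b)(x)-(a-b)(y)$ almost everywhere. Adding integrable functions of one variable to $d$ does not change $k$. So $d$ and $d_s$ give the same $k$, and $k$ is symmetric.

For bounded $u$, the function $(u/w)\otimes(u/w)$ is $W^*$-integrable, because $e^{-\lambda d_s}\le1$. Hence
\begin{equation}\label{eq:psd}
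\int e^{-\lambda d_s}\,(u\otimes u)\dd P^2=\bbE\big[\mu(u/w)^2\big]\ge0.
\end{equation}

\smallskip
\emph{Step 3: $k$ is positive semidefinite.}
By (ii) and Step~1, inequality~\eqref{eq:psd} holds along a sequence $\lambda_n\to0$. For bounded $u$ of mean zero it gives
\[
\int\frac{1-e^{-\lambda_nd_s}}{\lambda_n}\,(u\otimes u)\dd P^2\le0.
\]
The fraction lies between $0$ and $d_s$ and converges to $d_s$. Dominated convergence and~\eqref{eq:center} now show that $\int k\,(u\otimes u)\dd P^2\ge0$ for every bounded $u$.

\smallskip
\emph{Step 4: construction of $\phi$.}
Equip the span of the cylinder indicators with the semi-inner product $\langle u,v\rangle=\int k\,(u\otimes v)\dd P^2$. Taking the quotient by null vectors and completing gives a separable Hilbert space $\cH$, which we identify with a subspace of $\ell^2$. Put $\phi_n(x)=\mathbf 1_C/P(C)\in\cH$, where $C$ is the cylinder of depth $n$ containing $x$. This is defined for almost every $x$. Indicators of $P$-null cylinders vanish in $\cH$, so $(\phi_n)$ is an $\cH$-valued martingale under $P$.

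Since $d\ge0$, we have $k(x,y)\le d_1(x)+d_2(y)$. Summing over the cylinders of depth $n$ and positive probability,
\[
\bbE\|\phi_n(X)\|^2=\sum_C\frac1{P(C)}\int_{C\times C}k\dd P^2\le P(d_1)+P(d_2)=2D_{\max}.
\]
The martingale therefore converges in $L^2(P;\cH)$. Call its limit $\sqrt2\,\phi$.

The function $\langle\phi_n(x),\phi_n(y)\rangle$ is the conditional expectation of $k$ given the first $n$ bits of $x$ and of $y$. It converges in $L^1(P^2)$ both to $k$ and to $2\langle\phi(x),\phi(y)\rangle$, so these two functions agree almost everywhere. This gives~\eqref{eq:hilbert} with $f=d_1-\|\phi\|^2$ and $g=d_2-D_{\max}-\|\phi\|^2$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:norm}}\label{app:norm}
The moment assumption gives $D_{\max}<\infty$. If $d$ is of negative type, take Schoenberg's map $\phi$ with $\phi(0)=0$. It is continuous, so its range is separable, and $\|\phi(x)\|^2=\|x\|^p$ is integrable. Theorem~\ref{thm:exact} gives $\Rh=R$.

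For the other case, note first that $D_{\min}=0$. Indeed, partition a large ball into finitely many cells of small diameter, and let its complement be one more cell. Draw $Y$ from $P$ conditioned on the cell of $X$. This coupling has finite information, and the moment assumption makes its distortion arbitrarily small.

Now suppose that $\Rh(D)=R(D)$ for one $D\in(0,D_{\max})$. Step~2 above gives~\eqref{eq:psd} with $d_s=d$, for one $\lambda>0$. Fix finitely many points $x_i$, numbers $c_i$ with sum zero, and an interior point $x_*$ of the support. For small $\epsilon>0$, all the points $x_*+\epsilon x_i$ lie in the support. Apply~\eqref{eq:psd} to $u=\sum_ic_i\mathbf 1_{B_i}/P(B_i)$, where the balls $B_i$ shrink to these points. By continuity,
\[
\sum_{i,j}c_ic_j\big(e^{-\lambda\epsilon^pd(x_i,x_j)}-1\big)\ge0.
\]
Dividing by $\lambda\epsilon^p$ and letting $\epsilon\to0$ shows that $d$ is of negative type.\hfill$\square$

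\subsection{Proof of Theorem~\ref{thm:copies}}\label{app:copies}
If $I(W)=\infty$, take $(\mu,\nu)=(\delta_X,\delta_Y)$ with $(X,Y)\sim W$. So assume $I(W)<\infty$. In Steps~1--3 the alphabets are finite. We repeatedly use the identity
\begin{equation}\label{eq:identity}
I(A';T)+I(A'';T)=I(A',A'';T)+I(A';A'')-I(A';A''|T).
\end{equation}

\smallskip
\emph{Step 1: alternate doubling.}
We define the law of a pair of strings $(U_j,V_j)\in\cX^{2^j}\times\cY^{2^j}$ by recursion, starting from $(U_0,V_0)\sim W$. For $j\ge1$:
\begin{enumerate}
\item Draw $V$ with the law of $V_{j-1}$. Given $V$, draw $U'$ and $U''$ independently from $P_{U_{j-1}|V_{j-1}}(\cdot|V)$. Set $U_j=(U',U'')$.
\item Given $U_j$, draw $V'$ and $V''$ independently from $P_{V|U_j}(\cdot|U_j)$. Set $V_j=(V',V'')$.
\end{enumerate}
Each of $(U',V')$, $(U',V'')$, $(U'',V')$ and $(U'',V'')$ has the law of $(U_{j-1},V_{j-1})$. By induction,
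\begin{equation}\label{eq:edges}
\text{any letter of $U_j$ and any letter of $V_j$ have joint law $W$.}
\end{equation}

Put $\alpha_j=I(U';U'')$, $\beta_j=I(V';V'')$ and $I_j=I(U_j;V_j)$. Apply~\eqref{eq:identity} to $(U',U'',V)$ and to $(V',V'',U_j)$. The conditional term vanishes in both cases, so
\[
I(U_j;V)=2I_{j-1}-\alpha_j,\qquad I_j=2I(U_j;V)-\beta_j.
\]
Thus $I_j=4I_{j-1}-2\alpha_j-\beta_j$. Dividing by $4^j$ and summing gives, for every $m$,
\begin{equation}\label{eq:budget}
\sum_{j=1}^m4^{-j}(2\alpha_j+\beta_j)=I(W)-4^{-m}I_m\le I(W).
\end{equation}

\smallskip
\emph{Step 2: information between letters on the same side.}
Let $S$ and $T$ be jointly distributed in any way, each with the law of $U_m$. Denote their letters by $S_i$ and $T_l$. We claim that
\begin{equation}\label{eq:peel}
\sum_{i,l=1}^{2^m}I(S_i;T_l)\le I(S;T)+3\sum_{j=1}^m4^{m-j}\alpha_j.
\end{equation}
For $m=0$ this is an equality. For $m\ge1$, split the strings into halves, $S=(S^1,S^2)$ and $T=(T^1,T^2)$. Each half has the law of $U_{m-1}$, and $I(S^1;S^2)=I(T^1;T^2)=\alpha_m$. Three applications of~\eqref{eq:identity}, with the conditional term dropped, give
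\[
\sum_{s,t=1}^2I(S^s;T^t)\le\sum_{t=1}^2\big(I(S;T^t)+\alpha_m\big)\le I(S;T)+3\alpha_m.
\]
The induction hypothesis, applied to the four pairs $(S^s,T^t)$, gives
\[
\sum_{i,l=1}^{2^m}I(S_i;T_l)\le\sum_{s,t=1}^2I(S^s;T^t)+3\sum_{j=1}^{m-1}4^{m-j}\alpha_j.
\]
These two bounds prove~\eqref{eq:peel}. The same proof applies to $V_m$, with $\beta_j$ in place of $\alpha_j$.

\smallskip
\emph{Step 3: empirical distributions.}
Let $\mu$ and $\nu$ be the empirical distributions of the letters of $U_m$ and $V_m$. By~\eqref{eq:edges}, $\bbE[\mu\otimes\nu]=W$.

Take $S=T=U_m$ in~\eqref{eq:peel}, so that $I(S;T)=H(U_m)\le2^m\log|\cX|$. The law $\bbE[\mu\otimes\mu]$ is the average of the laws of the $4^m$ pairs $(S_i,S_l)$, including those with $i=l$. All these pairs have the same marginals, so convexity gives
\[
I\big(\bbE[\mu\otimes\mu]\big)\le2^{-m}\log|\cX|+3\sum_{j=1}^m4^{-j}\alpha_j.
\]
In the same way,
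\[
I\big(\bbE[\nu\otimes\nu]\big)\le2^{-m}\log|\cY|+3\sum_{j=1}^m4^{-j}\beta_j.
\]
Adding twice the first bound to the second and using~\eqref{eq:budget}, we obtain
\begin{equation}\label{eq:approx}
2I\big(\bbE[\mu\otimes\mu]\big)+I\big(\bbE[\nu\otimes\nu]\big)\le3I(W)+2^{-m}\log\big(|\cX|^2|\cY|\big).
\end{equation}

\smallskip
\emph{Step 4: the limit, and general alphabets.}
Let $\cX$ and $\cY$ now be Borel subsets of $\cC$. For a law $Q$ on $\cC\times\cC$, let $Q^{[n]}$ be its image when all bits after the $n$th are set to zero in both coordinates. We use the standard fact that $I(Q^{[n]})$ increases to $I(Q)$.

The law $W^{[n]}$ has finite support. Applying~\eqref{eq:approx} to it with $m$ large gives a random pair $(\mu_n,\nu_n)\in\Delta(\cC)^2$ such that
\[
\bbE[\mu_n\otimes\nu_n]=W^{[n]},\qquad2I(A_n)+I(B_n)\le3I(W)+1/n,
\]
where $A_n=\bbE[\mu_n\otimes\mu_n]$ and $B_n=\bbE[\nu_n\otimes\nu_n]$. Take the subsequence and the pair $(\mu,\nu)$ from Lemma~\ref{lem:compact}(a), and put $A=\bbE[\mu\otimes\mu]$ and $B=\bbE[\nu\otimes\nu]$.

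The laws $\bbE[\mu\otimes\nu]$ and $W$ agree on products of cylinders, so they are equal. In particular $\mu(\cX)=\nu(\cY)=1$ almost surely. Mutual information is continuous on a fixed finite alphabet. Hence for each $l$, along the subsequence,
\[
2I(A^{[l]})+I(B^{[l]})=\lim_n\big(2I(A_n^{[l]})+I(B_n^{[l]})\big)\le3I(W).
\]
Letting $l\to\infty$ proves~\eqref{eq:copies}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
\noindent\emph{Proof of the upper bounds.}
We may assume $R(D)<\infty$. Let $W$ attain $R(D)$, and take $(\mu,\nu)$ from Theorem~\ref{thm:copies}. Put $A=\bbE[\mu\otimes\mu]$ and $B=\bbE[\nu\otimes\nu]$. Since $\bbE[\mu]=\bbE[\nu]=P$, both $A$ and $B$ lie in $\Pi$.

Integrate~\eqref{eq:triangle} against $\mu(\mathrm dx)\mu(\mathrm dx')\nu(\mathrm dy)$ and take expectations. This gives $A(d)\le2K\,W(d)\le2KD$. As $d$ is symmetric, we likewise have $B(d)\le2KD$ and $W^\top(d)=W(d)$.

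For $q\in(0,1)$, the random measure $\omega=q\mu+(1-q)\nu$ has mean $P$. Therefore
\[
W_q=\bbE[\omega\otimes\omega]=q^2A+(1-q)^2B+q(1-q)(W+W^\top)
\]
belongs to $\Pcp$. With $\theta=2q(1-q)$, linearity and convexity give
\begin{align}
W_q(d)&\le\big(\theta+2(1-\theta)K\big)D,\label{eq:mixd}\\
I(W_q)&\le q^2I(A)+(1-q)^2I(B)+\theta\,I(W).\label{eq:mixI}
\end{align}

First take $q=2-\sqrt2$. Then $q^2=2(1-q)^2$ and $\theta=\kappa$, so that $3(1-q)^2=1-\kappa$. By~\eqref{eq:mixI} and~\eqref{eq:copies},
\[
I(W_q)\le(1-q)^2\big(2I(A)+I(B)\big)+\kappa\,I(W)\le I(W).
\]
By~\eqref{eq:mixd}, $W_q(d)\le c_KD$. This proves~\eqref{eq:samerate}.

Next take $q=\frac12$. Then $W_q(d)\le(K+\frac12)D$. Since~\eqref{eq:copies} implies $I(A)+I(B)\le3I(W)$, we get $I(W_q)\le\frac34I(W)+\frac12I(W)$. This proves~\eqref{eq:bicriteria}.

\medskip
\noindent\emph{Proof of the converse.}
Let $P$ be uniform on the union of two disjoint sets $\cX_0$ and $\cX_1$, each of size $m$. Define
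\[
d(x,y)=\begin{cases}
0,&x=y,\\
1,&x\text{ and }y\text{ lie in different sets},\\
2K,&x\ne y\text{ lie in the same set}.
\end{cases}
\]
Inequality~\eqref{eq:triangle} is immediate if $y\in\{x,x'\}$, and otherwise its right side is at least $2K$. For $K=1$, $d$ is the path metric of a complete bipartite graph. The uniform law on pairs from different sets has distortion $1$ and information $\log2$. Hence $R(1)\le\log2$.

Now let $W=\bbE[\mu\otimes\mu]\in\Pcp$ satisfy $W(d)\le c$. Let $\delta$ be the $W$-probability of the diagonal, and let $\sigma$ be the probability that both coordinates lie in the same set. Then
\[
\sigma=\bbE\big[\mu(\cX_0)^2+\mu(\cX_1)^2\big]\ge\tfrac12.
\]
It follows that
\[
c\ge W(d)=(1-\sigma)+2K(\sigma-\delta)\ge K+\tfrac12-2K\delta.
\]
The diagonal has $P^2$-probability $1/(2m)$, so data processing gives $I(W)\ge\delta\log(2m)-\log2$. Therefore
\[
\Rh(c)\ge\frac{K+\frac12-c}{2K}\,\log(2m)-\log2.
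\]
The right side exceeds $M$ for large $m$, which proves~\eqref{eq:lower}.\hfill$\square$

\end{document}
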